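# The Laplace Gate Is the Critical Distance Gate for Learning Mixtures of Experts with Randomly Missing Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

If each of $M$ modalities is observed independently with probability $q$, only one record in $q^{-M}$ is complete. The Laplace gate of FuseMoE was proposed for incomplete multimodal data, but its existing theory assumes complete inputs. We determine for which gates $\exp(-\|x-W\|^\alpha)$ the complete-input conditional law of a Gaussian mixture of experts can be learned from polynomially many incomplete records. We assume bounded modality embeddings, linear experts with bounded parameters, and missingness independent of the data. The input distribution is unknown and arbitrary.

The threshold is the Laplace gate, $\alpha=1$. For $\alpha\le1$, with $k$ experts in total dimension $d$, total variation error $\varepsilon$ is reached with $kd\,\varepsilon^{-O(1/q)}$ records, up to logarithms and a constant independent of $M$, $k$ and $d$. For every $\alpha>1$, and for the Softmax gate, two experts need order $q^{-M}$ records when router parameters are unconstrained, and $\exp(M^{\Omega(1)})$ records when the router keys lie in the input domain. The order $1/q$ of the exponent is optimal. For $q$ close to one, modalities of bounded dimension, $n\ge kM$ and $M\gtrsim\log^2n$, the minimax rate of the Laplace model is $(kM/n)^{1/4}$ up to logarithms. The results concern sample size; the estimator is not computationally efficient.

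## 1 Introduction

Multimodal records are often incomplete, and complete ones become rare as modalities are added. Han et al. [1] call such data *FlexiModal* and propose FuseMoE, a mixture of experts (MoE) whose router scores an expert by the Euclidean distance from the input to a learned key. They argue that this Laplace gate tolerates missing data better than the inner-product Softmax gate.

The existing theory does not test that argument. The convergence rates in [1–3] concern complete inputs of fixed dimension. They leave open the question behind the design: **can a gated mixture over many modalities be learned when those modalities are never all observed together, and does the gate matter?**

The question is difficult because the modalities may depend on one another arbitrarily. The likelihood of an incomplete record then involves an unknown high-dimensional input distribution. Methods that avoid estimating it exist for linear and logistic regression [4–7]. An MoE adds latent experts and a normalization over all of them, and the Laplace score is neither smooth nor additive over modalities.

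**Table 1.** Records needed for a small constant error, with fixed $q<1$, $k\ge2$ and the assumptions of Section 2.

| Gate | Unconstrained keys | Keys in the input domain |
|---|---|---|
| Softmax | $\Omega(q^{-M})$ | $\exp(\Omega(M^{1/5}))$ |
| $\alpha\ge2$, including Gaussian | $\Omega(q^{-M})$ | $\exp(\Omega(M^{1/5}))$ |
| $1<\alpha<2$ | $\Omega(q^{-M})$ | $\exp(\Omega(M^{(\alpha-1)/5}))$ |
| Top-1 Laplace | $\Omega(q^{-M})$ | $\Omega(q^{-M})$ |
| **$\alpha\le1$, including Laplace** | $\widetilde O(kd)$ | $\widetilde O(kd)$ |

**Contributions.** Our main result is that the Laplace gating MoE can be learned from incomplete records at a cost nearly linear in its number of parameters (Theorem 3.1). This holds for every $q>0$, without separation of the experts or bounds on the router. We then show that polynomial sample complexity fails for every larger power of the distance and for the Softmax gate (Theorem 3.2). Thus, among the dense versions of the three gates compared in [1], only the Laplace gate has this property. Finally, we prove lower bounds that match the order of the exponent for small $q$, and the rate up to logarithms for large $q$ (Theorem 3.3). Related work and the sources of our tools are discussed in Appendix A.

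## 2 Mixture of Experts for FlexiModal Data

### 2.1 Gates and Experts

An input $x=(x^1,\dots,x^M)\in\mathbb R^d$ consists of $M$ modality embeddings and lies in
$$\mathcal X=\{x:\|x^m\|\le B\text{ for all }m\}.$$
A mixing measure $G=\sum_i e^{\beta_i}\delta_{(W_i,a_i,b_i,\nu_i)}$ defines the conditional density
$$p_G(y|x)=\sum_i\frac{\exp(\mathsf s(x,W_i)+\beta_i)}{\sum_j\exp(\mathsf s(x,W_j)+\beta_j)}\,f(y\,|\,a_i^\top x+b_i,\nu_i),$$
where $f(\cdot|\mu,\nu)$ is the normal density with mean $\mu$ and variance $\nu$.

**Gating network.** The *power gate* with exponent $\alpha>0$ has score $\mathsf s(x,W)=-\|x-W\|^\alpha$. It is the Laplace gate for $\alpha=1$ and the Gaussian gate for $\alpha=2$. The Softmax gate has score $W^\top x$. The Top-1 Laplace gate gives all weight to the first maximizer of $\beta_i-\|x-W_i\|$.

**Parameter space.** The class $\mathcal G_k$ contains the measures with at most $k$ atoms such that
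$$\|a_i\|\le A,\qquad |b_i|\le AB\sqrt M,\qquad 0<\nu_-\le\nu_i\le\nu_+ .$$
The bound on $b_i$ is the range of $a_i^\top x$. The keys $W_i\in\mathbb R^d$ and biases $\beta_i\in\mathbb R$ are unconstrained. We write $\varrho=A^2B^2/\nu_-$ for the signal-to-noise parameter.

### 2.2 Missing Modalities

A record is $(R,(X^m)_{m:R_m=1},Y)$. The mask $R\in\{0,1\}^M$ is independent of $(X,Y)$ and satisfies
$$\mathbb P(R_m=1\mid R_1,\dots,R_{m-1})\ge q\qquad(m=1,\dots,M)\tag{1}$$
for a known $q\in(0,1)$. Its law is otherwise unknown, and its coordinates may be dependent. The law $P_X$ is any distribution on $\mathcal X$ and is also unknown.

## 3 Theoretical Contribution

**Problem Setup.** We observe $n\ge3$ independent records with a common law, in which $Y$ given $X$ has density $p_*$. The loss of an estimate $\hat p$ is measured on complete inputs:
$$\mathcal L(\hat p)=\mathbb E_X\big[V(\hat p(\cdot|X),p_*(\cdot|X))\big],$$
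where $V$ is the total variation distance. For a given gate, the minimax risk is $\mathfrak R_n=\inf_{\hat p}\sup\mathbb E\mathcal L(\hat p)$. The supremum runs over $p_*=p_G$ with $G\in\mathcal G_k$, all $P_X$, and all mask laws satisfying (1).

**Notations.** Positive constants $c,C$, and those in $O(\cdot)$ in the proofs, depend only on $(q,\alpha,A,B,\nu_-,\nu_+)$. They never depend on $n,M,k,d$, the router, or the unknown distributions. Put
$$q_0=1-(1+\max\{1,2\varrho\})^{-7}.$$

**Theorem 3.1 (Learning from incomplete records).** *Consider the power gate with $0<\alpha\le1$. There is an estimator $\widehat G_n\in\mathcal G_k$ such that, for every $P_X$, every mask law satisfying (1), and every conditional density $p_*$,*
$$\mathbb E\,\mathcal L(p_{\widehat G_n})\le C\inf_{G\in\mathcal G_k}\mathcal L(p_G)^{1/2}+C\Big(\frac{kd\log n}{n}\Big)^{\gamma},\qquad
\gamma=\begin{cases}\dfrac14,&q>q_0,\\[2mm] \dfrac{q}{280(1+\varrho)},&q\le q_0.\end{cases}$$

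The proof is in Appendix B.2. We note three consequences.

**(i)** The number of modalities enters only through $d$. With independent masks and $kd$ polynomial in $M$, the model is learned from a sample that, with probability tending to one as $M\to\infty$, contains no complete record.

**(ii)** The model need not be exact. An approximation error costs its square root, with no factor that grows with $M$.

**(iii)** Some informative missingness is also covered. Suppose $\pi_m=\mathbb P(R_m=1\mid X,Y,R_1,\dots,R_{m-1})\ge q$ is a known function of $Y$, $X^m$ and the earlier observed modalities. Retaining each observed modality with probability $q/\pi_m$ produces independent Bernoulli$(q)$ masks that are independent of $(X,Y)$.

The next theorem shows that $\alpha\le1$ is necessary. All our lower bounds use independent Bernoulli$(q)$ masks.

**Theorem 3.2 (Sharper gates).** *Let $k\ge2$.*

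*(a) For the Softmax gate, every power gate with $\alpha>1$, and the Top-1 Laplace gate, $\mathfrak R_n\ge c$ whenever $n\le q^{-M}/4$. For the Top-1 Laplace gate this holds with keys in $\mathcal X$.*

*(b) Restrict the keys to $\mathcal X$. Put $\bar\alpha=\min\{\alpha,2\}$ for a power gate with $\alpha>1$, and $\bar\alpha=2$ for the Softmax gate. Then $\mathfrak R_n\ge c$ whenever $M\ge C$ and $n\le\exp(cM^{(\bar\alpha-1)/5})$.*

The proof is in Appendix B.4. We next turn to the exponents in Theorem 3.1.

**Theorem 3.3 (Optimality).** *Consider the Laplace gate.*

*(a) If $n\ge kM$ and $M\ge C(\log n+\log^2k)$, then*
$$\mathfrak R_n\ge\frac{c}{\log n}\Big(\frac{kM}{n}\Big)^{1/4}.$$

*(b) There is an absolute constant $C_0$ such that, if $q\le1/2$, $n\ge C$ and $k,M\ge C\log n$, then $\mathfrak R_n\ge c\,n^{-C_0q/\varrho}$.*

The proof is in Appendix B.5. When $q>q_0$ and $d=O(M)$, part (a) matches Theorem 3.1 in $k$, $M$ and $n$, up to logarithms. In particular, the complete-data rate $n^{-1/2}$ of [1] is lost once complete records disappear. By part (b), the best exponent $\gamma$ in Theorem 3.1 has order $q/\varrho$ when $q\le1/2$ and $\varrho\ge1$.

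**Why the Laplace gate is critical.** The squared distance $s=\|x-W\|^2$ is a sum over modalities. A random fraction of them estimates $s$ with error $O(\sqrt s)$, and hence estimates $s^{\alpha/2}$ with error $O(s^{(\alpha-1)/2})$. This bound stays finite as $s\to\infty$ exactly when $\alpha\le1$. One incomplete record therefore determines each unnormalized Laplace weight up to a random factor with bounded moments. The proof turns this rough information into nearly unbiased tests between whole mixtures.

## 4 Discussions and Limitations

The results confirm that the choice of gate can decide whether incomplete multimodal data suffice for learning. The advantage of the Laplace gate is that it controls the sensitivity of its scores automatically. Explicit normalization can do the same: Softmax gates with unit-norm keys are limits of Laplace gates with distant keys, so Theorem 3.1 covers them with zero approximation error. Hard Top-1 selection removes the advantage.

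The estimator uses exhaustive search, and we make no claim about gradient training with a learned missing-modality embedding. Our target is the complete-input law. The best prediction from an incomplete test input also depends on $P_X$ and is a different problem. Unknown data-dependent missingness is not covered. The constant $C$ grows rapidly as $q\to0$, the threshold $q_0$ is not optimized, and the exact exponent below $q_0$ remains open.

## Appendix A Related Works

**MoE Theory.** Density and parameter rates are known for Softmax gating [2], Laplace gating [1], and their hierarchical combinations [3]. These analyses use complete inputs. We know of no earlier polynomial sample bound for a gated mixture with many missing modalities and an arbitrary input law.

**Missing Covariates.** Unbiased moment corrections handle linear prediction [4, 5]. The closest positive results are for conditionally logistic models: Ising models with erased spins [6] and logistic regression with an unknown covariate law [7]. Erasures can make halfspaces exponentially hard to learn, even with a margin [8]. Theorem 3.2(a) is a simple instance of that obstruction. Part (b) shows that it persists for soft gates with bounded keys at every exponent above one.

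**Tools.** Correcting an exponential one factor at a time, as in (2) below, follows [6]. The complex-analytic extrapolation in Lemma B.2 adapts the method of lossy population recovery [9, 10]. Lemma B.3 is a deconvolution estimator in the sense of [11]. Reweighting an estimating equation to clear a logistic denominator appears in [12], multiplying estimates from independent noisy copies in [13], and selection by pairwise tests in [14]. The nodes in Appendix B.4 come from [15].

The new step is to obtain errors *relative* to each gate weight, uniformly in the key, and to normalize them with an independent view of the same record. This keeps the constants independent of $k$ and $M$, although the weights vary by factors $e^{\Theta(\sqrt M)}$ over $\mathcal X$.

## Appendix B Proof of Theoretical Results

Rescaling $Y$ preserves the loss and $\varrho$, so we assume $AB=1/2$ throughout. Then $\nu_-=1/(4\varrho)$, all expert means are at most $\sqrt M$ in absolute value, and $\sum_m\langle a^m,x^m\rangle^2\le1/4$. For a random variable, $\|\cdot\|_2$ denotes its $L^2$ norm.

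### B.1 Estimating Gates and Experts from One View

Let $0<\alpha\le1$, and set
$$p=1-(1-q)^{1/7}\ge q/7,\qquad\kappa=(1-p)/p.$$
The condition $q>q_0$ is equivalent to $\kappa<\min\{1,1/(2\varrho)\}$.

Fix $x\in\mathcal X$. A *view* reveals those $x^m$ with $S_m=1$, where the $S_m$ are independent Bernoulli$(p)$ variables. If each $v_m\in\mathbb C$ is a function of $x^m$, then
$$\Pi(v)=\prod_m\Big(1+\frac{S_m}{p}(e^{v_m}-1)\Big)$$
is computable from the view. By independence,
$$\mathbb E\Pi(v)=e^{\sum_mv_m},\qquad\|\Pi(v)\|_2^2=\big|e^{\sum_mv_m}\big|^2\prod_m\big(1+\kappa|1-e^{-v_m}|^2\big).\tag{2}$$

For a key $W$, define
$$s_m=\|x^m-W^m\|^2,\qquad o_m=(\|W^m\|-B)_+^2,\qquad\Delta_m=s_m-o_m,$$
and put $s=\sum_ms_m$ and $o=\sum_mo_m$. The number $o$ does not depend on $x$. Since $\sqrt{o_m}\le\sqrt{s_m}\le\sqrt{o_m}+2B$,
$$0\le\Delta_m\le4B\sqrt{s_m},\qquad\sum_m\Delta_m^2\le16B^2s.\tag{3}$$

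**Lemma B.1 (Pilot estimates).** *Let $\mu=a^\top x+b$, and set*
$$\tilde s=o+\sum_mS_m\Delta_m/p,\qquad\tilde\mu=b+\sum_mS_m\langle a^m,x^m\rangle/p.$$
*For each $r>0$, both $\mathbb Ee^{r|\tilde s^{\alpha/2}-s^{\alpha/2}|}$ and $\mathbb Ee^{r|\tilde\mu-\mu|}$ are at most a constant $C_r$.*

*Proof.* If $s=0$, then $\tilde s=0$. Otherwise,
$$|\tilde s^{\alpha/2}-s^{\alpha/2}|\le1+|\sqrt{\tilde s}-\sqrt s|\le1+\Big|\sum_m(S_m/p-1)\frac{\Delta_m}{\sqrt s}\Big|.$$
By (3) and Hoeffding's lemma, the last sum is sub-Gaussian with a constant parameter. So is $\tilde\mu-\mu$. ∎

**Lemma B.2 (Gate weights).** *Let $K=e^{-s^{\alpha/2}}$ and $0<\eta<1$. There is a real function $\widehat K$ of one view such that, for all $x\in\mathcal X$,*
$$|\mathbb E\widehat K-K|\le C\eta K,\qquad\|\widehat K\|_2\le C\eta^{-3/p}K.$$
*If $\kappa<1$, the factor $\eta^{-3/p}$ can be omitted.*

*Proof.* The positive stable law $\pi$ of index $\alpha/2$ is a probability measure satisfying $e^{-s^{\alpha/2}}=\int_0^\infty e^{-ts}\pi(dt)$ [16, XIII.6]. We estimate each $e^{-ts}$ and integrate. We use the inequalities $e^{-\sqrt s}\le eK$ and $e^{-cs}\le CK$.

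*Small $t$.* Use the unbiased estimator $e^{-to}\Pi(-t\Delta)$. Since $1+\kappa(e^u-1)^2\le e^{Cu^2}$ for $u\ge0$, equations (2) and (3) bound its norm by $e^{-ts+C_1t^2s}$. Let $t_0=1/(2C_1)$. For $t\le t_0$, the two cases $t^2s\le4$ and $t^2s>4$ give
$$e^{-ts+C_1t^2s}\le e^{4C_1}e^{-ts}+e^{-\sqrt s}.$$
The integral over $t\le t_0$ therefore has norm at most $CK$.

*Large $t$.* For $t>t_0$, put $u_m=1-e^{-t\Delta_m}\in[0,1]$ and $\Sigma=\sum_mu_m$. We claim that
$$o+\Sigma\ge cs.\tag{4}$$
If $\Delta_m\le o_m$, then $o_m\ge s_m/2$. Otherwise, $s_m<2\Delta_m\le8B\sqrt{s_m}$. Thus $s_m/2<\Delta_m\le64B^2$, and $u_m\ge1-e^{-t_0\Delta_m}\ge cs_m$. Summing proves (4).

Define
$$F(z)=\prod_m(1-zu_m),\qquad\widehat F(z)=\prod_m(1-zS_mu_m/p).$$
Then $e^{-ts}=e^{-to}F(1)$ and $\mathbb E\widehat F(z)=F(z)$. Using $u_m^2\le u_m$,
$$\|\widehat F(z)\|_2^2=\prod_m\Big(1-2u_m\operatorname{Re}z+\frac{|z|^2u_m^2}{p}\Big)\le\exp\Big(-\Sigma\,\frac{p^2-|z-p|^2}{p}\Big).\tag{5}$$
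If $\kappa<1$, then $p>1/2$. By (4) and (5), the unbiased estimator $e^{-to}\widehat F(1)$ has norm at most $e^{-cs}$, which proves the last assertion.

For general $p$, let
$$\theta=\frac{1-p}{1-p/2}\le1-\frac p2,\qquad\phi(w)=1+\Big(1-\frac p2\Big)\frac{w-\theta}{1-\theta w}.$$
Then $\phi(0)=p$ and $\phi(\theta)=1$. For $|w|\le1$, we have $|\phi(w)-1|\le1-p/2$. Hence $|1-\phi(w)u_m|\le1-pu_m/2$ and $|F(\phi(w))|\le e^{-p\Sigma/2}$. For $|w|\le1/3$,
$$|\phi(w)-p|=\frac{(1-p/2)(1-\theta^2)|w|}{|1-\theta w|}\le\frac p2.$$
Let $c_j$ and $\hat c_j$ be the real Taylor coefficients at zero of $F\circ\phi$ and $\widehat F\circ\phi$. Cauchy's formula and (5) give
$$\mathbb E\hat c_j=c_j,\qquad|c_j|\le e^{-p\Sigma/2},\qquad\|\hat c_j\|_2\le3^je^{-3p\Sigma/8}.$$
Estimate $e^{-ts}=e^{-to}\sum_jc_j\theta^j$ by $e^{-to}\sum_{j<J}\hat c_j\theta^j$, where $J=\lceil(2/p)\log(1/\eta)\rceil$. By (4), the bias is at most $C\eta e^{-cs}$ and the norm is at most $3\eta^{-3/p}e^{-cs}$. Integrating over $t>t_0$ completes the proof. ∎

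**Lemma B.3 (Expert densities).** *For $y\in\mathbb R$, $\varsigma\in\{-1,1\}$ and $0<\eta<1$, there is a real function $\hat f$ of one view such that, for all $x\in\mathcal X$,*
$$|\mathbb E\hat f-f(y|\mu,\nu)|\le C\eta e^{\varsigma(\mu-y)},\qquad\|\hat f\|_2\le C\eta^{-2\kappa\varrho}e^{\varsigma(\mu-y)}.$$
*If $2\kappa\varrho<1$, the factor $\eta^{-2\kappa\varrho}$ can be omitted.*

*Proof.* With $z=\varsigma+\mathrm it$, Fourier inversion gives
$$f(y|\mu,\nu)=\frac1{2\pi}\int e^{z(\mu-y)+\nu z^2/2}\,dt.$$
Restrict the integral to $|t|\le t_1$, where $e^{-\nu_-t_1^2/2}=\eta$. Replace $e^{za^\top x}$ by $\Pi(v)$, with $v_m=z\langle a^m,x^m\rangle$. The result is real by conjugate symmetry. Its bias is the discarded Gaussian tail, which satisfies the stated bound.

Since $|\operatorname{Re}v_m|\le1/2$, we have $|1-e^{-v_m}|^2\le2|v_m|^2$. By (2),
$$\|\hat f\|_2\le Ce^{\varsigma(\mu-y)}\int_{-t_1}^{t_1}e^{(\kappa/4-\nu_-/2)t^2}dt.$$
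The integral is at most $Ce^{\kappa t_1^2/4}=C\eta^{-2\kappa\varrho}$. It is bounded by a constant if $2\kappa\varrho<1$. ∎

### B.2 Proof of Theorem 3.1

We may assume $\varepsilon_n=kd\log n/n<1$, so that $k,d,M\le n$. Put $\eta=\varepsilon_n^{2\gamma}$. Let $\Lambda=1$ if $q>q_0$, and $\Lambda=\eta^{-(3+2\varrho)/p}$ otherwise. The choice of $\gamma$ and the bound $p\ge q/7$ give
$$\Lambda^3\sqrt{\varepsilon_n}\le\eta.\tag{6}$$

**Stage 1 – A statistic comparing two mixtures.** Fix $G,G'\in\mathcal G_k$. We construct a deterministic function $\psi(x,y)$, and a statistic $T$ depending on $y$ and seven independent views of $x$, such that for all $x,y$,
$$\mathbb ET=\psi(x,y)-\int\psi(x,u)p_G(u|x)\,du+O(\eta),\qquad\|T\|_2\le C\Lambda^3,\tag{7}$$
$$|\psi|\le C,\qquad\int\psi(x,u)\,(p_{G'}-p_G)(u|x)\,du\ge cV^2\big(p_G(\cdot|x),p_{G'}(\cdot|x)\big).\tag{8}$$

Suppress $x$ from the notation. Let $K_i=e^{\beta_i-\|x-W_i\|^\alpha}$ and $\mu_i=a_i^\top x+b_i$, and set
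$$D=\sum_iK_i,\qquad N(y)=\sum_iK_if(y|\mu_i,\nu_i),\qquad U(y)=\sum_iK_ie^{-|y-\mu_i|}.$$
Then $p_G=N/D$, $N\le CU$ and $\int U=2D$. Primes denote the same objects for $G'$. Define
$$Z=D(UD'+U'D)=D^2D'\,\mathsf m,\qquad\mathsf m=U/D+U'/D',\qquad\int\mathsf m=4.$$

The first view is the *pilot*. Form $\widetilde Z(y)$ by replacing every squared distance and expert mean in $Z(y)$ with its estimate from Lemma B.1. The ratio $\widetilde Z(y)/Z(y)$ is a convex combination, with deterministic weights, of variables $e^\xi$. Each $|\xi|$ is at most the sum of three absolute score errors and one absolute mean error. Jensen's inequality, Hölder's inequality and Lemma B.1 therefore give, uniformly in $y$ and $k$,
$$\mathbb E[\widetilde Z/Z]\le C,\qquad\mathbb E[(Z/\widetilde Z)^r]\le C_r\quad(r>0).\tag{9}$$
Hence $w(y)=\mathbb E[Z(y)/\widetilde Z(y)]$ lies in $[c,C]$. Define
$$\psi=w\,\frac{p_{G'}-p_G}{\mathsf m}=D\,(N'D-ND')\,\mathbb E[1/\widetilde Z].$$
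Since $p_G+p_{G'}\le C\mathsf m$, this function is bounded. Cauchy–Schwarz and $\int\mathsf m=4$ give the rest of (8).

Group the other six views into three pairs. For each pair, form
$$\widehat D=\sum_i\widehat K_i,\qquad\widehat N(y)=\sum_i\widehat K_i\hat f_i(y).$$
Here $\widehat K_i$ is $e^{\beta_i}$ times the estimator of Lemma B.2, computed from one view of the pair. The estimator $\hat f_i(y)$ comes from Lemma B.3 and the other view, with $\varsigma$ the sign of $y-\tilde\mu_i$, taken to be $1$ at a tie. This choice gives
$$\varsigma(\mu_i-y)\le-|y-\mu_i|+2|\tilde\mu_i-\mu_i|.$$
Put $\bar U(y)=\sum_iK_ie^{-|y-\mu_i|+2|\tilde\mu_i-\mu_i|}$. Conditionally on the pilot:

- $\widehat D$ has bias at most $C\eta D$ and norm at most $C\Lambda D$;
- $\widehat N$ has bias at most $C\eta\bar U$ and norm at most $C\Lambda\bar U$.

With superscripts indexing the pairs, define
$$\Psi=\frac{\widehat N'^{(2)}\widehat D^{(1)}-\widehat N^{(1)}\widehat D'^{(2)}}{\widetilde Z},\qquad T=\Psi(y)\widehat D^{(3)}-\int\Psi(u)\widehat N^{(3)}(u)\,du.$$
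Let $\bar Z=D(\bar UD'+\bar U'D)$. Given the pilot, the three pairs are independent. Thus $\Psi\widehat D^{(3)}$ has conditional mean
$$D(N'D-ND')/\widetilde Z+O(\eta\bar Z/\widetilde Z)$$
and conditional norm at most $C\Lambda^3\bar Z/\widetilde Z$. For $\Psi\widehat N^{(3)}$, the main term is multiplied by $p_G$, and the two bounds are multiplied by $\bar U/D$.

The ratios $\bar Z/Z$ and $\bar U/U$ have bounded moments of every order, by the argument for (9). Average over the pilot using Hölder's inequality. Then integrate in $u$ using Minkowski's inequality and $\int U/D=2$. This proves (7).

**Stage 2 – Discretization.** There is a finite set $\mathcal N\subset\mathcal G_k$ with $\log|\mathcal N|\le Ckd\log n$ that approximates every $p_G$ within $C/n$ in total variation, uniformly on $\mathcal X$.

To see this, write a key as $W=te$, with $\|e\|=1$. For $t\ge2B\sqrt M$,
$$\|x-W\|^\alpha=t^\alpha-\alpha t^{\alpha-1}e^\top x+O(Mt^{\alpha-2}).$$
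For $t\ge n^C$, the score is therefore within $1/n$ of a constant plus $e^\top x$ if $\alpha=1$, and of a constant if $\alpha<1$. We may move such a key radially to norm $n^C$ and adjust its bias. All scores are now polynomially bounded in $n$. Normalize $\max_i\beta_i=0$ and raise all biases below $-n^{C'}$ to that level, for a large enough $C'$. These operations change the density by $O(1/n)$ in total variation.

Total variation is Lipschitz in the largest change of the logits, means and variances. The scores are $\alpha$-Hölder in both $W$ and $x$. A grid of inverse-polynomial mesh now gives $\mathcal N$.

Let $\zeta=\inf_G\mathcal L(p_G)$, and choose $G_0\in\mathcal N$ with $\mathcal L(p_{G_0})\le\zeta+C/n$.

We also discretize the data. Round each $X^m$ to an $n^{-C}$-net of its ball, obtaining $\check X$. This changes every $p_G(\cdot|X)$ by $O(1/n)$. Clip $Y$ to $[-2n,2n]$, divide that interval into cells of length $1/n$, and draw $\check Y$ uniformly from the cell of the clipped value. This changes a mixture of our Gaussian experts by $O(1/n)$, because its density has bounded variation and its clipped tail has mass $O(1/n)$. Therefore
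$$V\big(\mathrm{Law}(\check X,\check Y),\,P_{\check X}\otimes p_{G_0}\big)\le\zeta+C/n.\tag{10}$$
The pair $\mathsf z=(\check X,\text{cell})$ takes values in a finite set $\mathcal Z$ with $\log|\mathcal Z|\le Cd\log n$.

**Stage 3 – Removing the unknown mask law.** Given a mask $r$, generate seven views as follows, independently over $m$. If $r_m=0$, set all seven indicators to zero. If $r_m=1$, draw them from Bernoulli$(p)^{\otimes7}$ conditioned on not all being zero. When $r$ has independent Bernoulli$(q)$ coordinates, the seven views are independent, since $(1-p)^7=1-q$.

Thus $T$ is a randomized function of $(r,\mathsf z)$ that uses only modalities retained by $r$. Let $\tau(\mathsf z)$ be its mean under a Bernoulli$(q)$ mask, and let $\sigma=C\Lambda^3$ be the norm bound in (7). Set
$$\mathcal H=\log(2n|\mathcal N|^2|\mathcal Z|)\le Cn\varepsilon_n,\qquad\lambda=\sigma^{-1}\sqrt{\mathcal H/n}.$$
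Let $\bar T$ be $T$ clipped to $[-1/\lambda,1/\lambda]$, and define $e_\pm(r,\mathsf z)=\mathbb E[e^{\pm\lambda\bar T}\mid r,\mathsf z]$. Under a Bernoulli$(q)$ mask, clipping changes the mean by at most $\lambda\sigma^2$. Consequently,
$$\mathbb E_re_\pm\le1\pm\lambda\tau(\mathsf z)+2\mathcal H/n,\qquad\operatorname{Var}_r(e_\pm)\le3\mathcal H/n,\qquad0\le e_\pm\le e.$$

Call $(r_1,\dots,r_n)$ *balanced* if
$$\frac1n\sum_je_\pm(r_j,\mathsf z)\le1\pm\lambda\tau(\mathsf z)+6\mathcal H/n\tag{11}$$
for both signs, all $\mathsf z\in\mathcal Z$, and all $G,G'\in\mathcal N$. This property involves no unknown distribution. By Bernstein's inequality and a union bound, independent Bernoulli$(q)$ masks are balanced with probability at least $1-1/n$.

By (1), each actual mask can be coupled with a Bernoulli$(q)$ mask that it dominates: keep an observed coordinate with probability $q/\mathbb P(R_m=1\mid R_1,\dots,R_{m-1})$. Hence, with probability at least $1-1/n$, some balanced tuple is dominated by the observed masks. The estimator finds the first such tuple by enumeration, which does not require knowing the coupling. If none exists, it returns any member of $\mathcal N$.

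The selected tuple depends only on the masks, so it is independent of the pairs $(X_j,Y_j)$. Condition on it. Let $\hat\tau(G,G')$ be the average of $\bar T$ over the $n$ records with these masks, and let $\bar\tau(G,G')=\mathbb E\tau(\mathsf z)$. By (11) and $u\le e^{u-1}$,
$$\mathbb Ee^{\pm n\lambda\hat\tau}=\prod_j\mathbb E_{\mathsf z}e_\pm(r_j,\mathsf z)\le e^{\pm n\lambda\bar\tau+6\mathcal H}.$$
Markov's inequality and a union bound show that, with overall probability at least $1-2/n$,
$$\max_{G,G'\in\mathcal N}|\hat\tau(G,G')-\bar\tau(G,G')|\le7\sigma\sqrt{\mathcal H/n}\le C\eta.\tag{12}$$
The last inequality is (6).

**Stage 4 – Selection.** Define
$$\widehat G_n\in\arg\min_{G\in\mathcal N}\ \max_{G'\in\mathcal N}\hat\tau(G,G').$$
On the event (12), equations (7), (10) and the bound on $\psi$ give, for all pairs,
$$\hat\tau(G,G')=\mathbb E_{\check X}\int\psi_{G,G'}\,(p_{G_0}-p_G)+O(\zeta+\eta).$$
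The integral vanishes for $G=G_0$. Thus
$$\hat\tau(\widehat G_n,G_0)\le\max_{G'}\hat\tau(G_0,G')\le C(\zeta+\eta).$$
By (8), $\mathbb E_{\check X}V^2(p_{\widehat G_n},p_{G_0})\le C(\zeta+\eta)$. Cauchy–Schwarz, the rounding bound and the choice of $G_0$ yield
$$\mathcal L(p_{\widehat G_n})\le C(\sqrt\zeta+\varepsilon_n^\gamma).$$
The exceptional event adds at most $2/n$ to the risk. ∎

### B.3 Two Ways of Hiding a Sum

In the lower bounds, masks are independent Bernoulli$(q)$. We use one coordinate per modality and set all unused coordinates of inputs and parameters to zero. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

We use Le Cam's bound in the following form [17, Chapter 2]. Suppose the losses of every estimate under two models sum to at least $\delta$, and their one-record laws are within $1/(2n)$ in total variation. Then $\mathfrak R_n\ge\delta/4$.

**Additive shares.** Let $0<\epsilon\le B/2$ and $\xi\in\{-1,1\}$. An *$\ell$-sharing of $\epsilon\xi$* draws $X_1,\dots,X_{\ell-1}$ independently from the density
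$$\frac{2\ell}{B}\cos^2(\pi\ell u/B),\qquad|u|\le\frac B{2\ell},$$
and sets $X_\ell=\epsilon\xi-\sum_{m<\ell}X_m$. All coordinates lie in $[-B,B]$.

**Lemma B.4.** *After any one coordinate is deleted, the laws for $\xi=1$ and $\xi=-1$ satisfy $H^2\le C\epsilon^2\ell^2$.*

*Proof.* If $X_\ell$ is deleted, the laws coincide. If $X_m$ with $m<\ell$ is deleted, the remaining data are equivalent to the other independent shares together with $X_m-\epsilon\xi$. The two laws differ by a shift of $2\epsilon$ in one variable. The square root of its density has a derivative with $L^2$ norm $\pi\ell/B$. ∎

**Slices.** Let $M_0=\lfloor M/2\rfloor$. Let $\mathcal X_h$ be the set of points of $\{-B,B\}^{2M_0}$ with $M_0+h$ positive coordinates. Suppose $X$ is uniform on $\mathcal X_h$. The counts $(u,v)$ of observed positive and negative coordinates are sufficient for $h$, and have law
$$Q_h(u,v)=\binom{M_0+h}{u}\binom{M_0-h}{v}q^{u+v}(1-q)^{2M_0-u-v}.$$
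This polynomial in $h$ extends to complex arguments. Put
$$\mathcal O=\Big\{(u,v):0\le u,v\le\frac{2qM_0}{1+q}\Big\},\qquad\Gamma=\frac{16q}{(1-q)^2M_0}.$$

**Lemma B.5.** *There is $c_*>0$ such that $Q_h(\mathcal O^c)\le2e^{-cM_0}$ for all integers $|h|\le c_*M_0$. Moreover, for all $z\in\mathbb C$,*
$$\sum_{(u,v)\in\mathcal O}|Q_z(u,v)|\le2e^{\Gamma|z|^2}.$$

*Proof.* The first claim follows from Hoeffding's inequality, since $2q/(1+q)>q$. For the second, let $t=2|z|/((1-q)M_0)$. On $\mathcal O$, pairing factors with the same index gives
$$\frac{|Q_z(u,v)|}{Q_0(u,v)}=\Big|\prod_{0\le i<u}\Big(1+\frac z{M_0-i}\Big)\prod_{0\le i<v}\Big(1-\frac z{M_0-i}\Big)\Big|\le e^{2qM_0t^2+t|u-v|}.$$
If $t\le1$, then under $Q_0$,
$$\mathbb Ee^{t|u-v|}\le2\big[1+2q(1-q)(\cosh t-1)\big]^{M_0}\le2e^{2qM_0t^2}.$$
If $t>1$, then $t|u-v|\le2qM_0t^2$ on $\mathcal O$. In both cases the claim follows from $4qM_0t^2=\Gamma|z|^2$. ∎

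We combine this lemma with a Taylor bound. Suppose a signed measure $\upsilon$ on $[-\rho,\rho]$, of total mass $\|\upsilon\|$ in absolute value, annihilates polynomials of degree less than $L$. For any family $\Phi$ of entire functions, Cauchy's formula gives
$$\Big\|\int\Phi\,d\upsilon\Big\|_{\ell^1}\le2^{1-L}\|\upsilon\|\sup_{|z|=2\rho}\|\Phi(z)\|_{\ell^1}.\tag{13}$$

### B.4 Proof of Theorem 3.2

Both parts use the constant experts $F_\pm=f(\cdot\,|\pm\tfrac12,\nu_-)$, for which $V(F_+,F_-)\ge c$.

**Part (a).** Let $\xi$ be a uniform sign and $X$ an $M$-sharing of $\epsilon\xi$. Use keys $\pm t\mathbf 1$ and zero biases. The measure $G$ attaches $F_\pm$ to the key $\pm t\mathbf 1$, and $G'$ exchanges the two experts.

The Softmax score difference is $2t\epsilon\xi$. For a power gate, the squared distances differ by $4t\epsilon\xi$ and are both asymptotic to $Mt^2$. The score difference is therefore asymptotic to $2\alpha\epsilon\xi M^{\alpha/2-1}t^{\alpha-1}$. In both cases the gate selects the key with sign $\xi$ as $t\to\infty$, uniformly on the support. The Top-1 Laplace gate does so already at $t=B$.

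Let $P_\pm$ be the laws of the masked input given $\xi=\pm1$. The limiting record laws are
$$\tfrac12(P_+\otimes F_++P_-\otimes F_-)\quad\text{and}\quad\tfrac12(P_+\otimes F_-+P_-\otimes F_+).$$
By Lemma B.4, their distance is at most $V(P_+,P_-)\le q^M+C\epsilon M$. Choose $\epsilon$ small and then $t$ large. The actual record laws are then within $2q^M$, while $V(p_G,p_{G'})\ge c$ throughout the support. Le Cam's bound applies.

**Part (b), Stage 1 – Matching moments.** For $L\ge2$, Lagrange interpolation at the nodes $\{2\}\cup\{1,4,\dots,L^2\}$ gives a signed measure $\omega$ with $\int P\,d\omega=P(0)$ for all polynomials of degree at most $L$. Its weights satisfy
$$|\omega(\{j^2\})|=\frac2{|j^2-2|}\cdot\frac{2(L!)^2}{(L-j)!(L+j)!}\le\frac4{|j^2-2|}.$$
These sum to at most $8$. Since $\omega$ has total mass one, $\|\omega\|\le17$. Its positive part $\omega_+$ thus has mass $m_+\le9$, and its negative part $\omega_-$ has mass $m_+-1$.

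**Stage 2 – The two models.** For a small constant $c_1$, set
$$L=\lfloor c_1M_0^{(\bar\alpha-1)/5}\rfloor,\qquad g=\lceil LM_0^{1-\bar\alpha/2}\rceil,\qquad\rho=gL^2.$$
Then $\rho^2/M_0\le4c_1^5L$. In particular $\rho=o(M_0)$, and we can choose $c_1$ so that $4\Gamma\rho^2\le L/2$.

Use keys $\pm B\mathbf 1$ on the $2M_0$ active coordinates. On $\mathcal X_h$, the score differences for the Softmax and power gates are, respectively,
$$\varphi(h)=4B^2h,\qquad\varphi(h)=(2B)^\alpha\big[(M_0+h)^{\alpha/2}-(M_0-h)^{\alpha/2}\big].$$
In both cases $\varphi'(h)\ge cM_0^{\bar\alpha/2-1}$ for $|h|\le M_0/2$.

Choose the biases so that the log-odds of $F_+$ are $\varphi(h)-\varphi(-g/2)$ under $G$ and $\varphi(h)-\varphi(g/2)$ under $G'$. At every multiple of $g$ in $[-\rho,\rho]$, each gate selects its favored expert except with probability $e^{-cL}$. The favored experts differ only at $h=0$.

Let superscripts $R$ and $\bar R$ denote images of measures under $t\mapsto gt$ and $t\mapsto-gt$. Under $G$ and $G'$, respectively, draw $h$ from
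$$\frac{\delta_0+\omega_-^R+\omega_+^{\bar R}}{2m_+},\qquad\frac{\delta_0+\omega_+^R+\omega_-^{\bar R}}{2m_+},$$
and draw $X$ uniformly from $\mathcal X_h$. Both input laws give mass at least $1/18$ to $\mathcal X_0$. The two losses of any estimate therefore sum to at least $c$.

**Stage 3 – Indistinguishability.** Up to an error $Ce^{-cL}$, the difference between the laws of the sufficient statistic $(u,v,Y)$ is
$$\frac1{2m_+}\Big[\int Q_h\,d(\delta_0-\omega^R)\otimes F_+-\int Q_h\,d(\delta_0-\omega^{\bar R})\otimes F_-\Big].$$
By Lemma B.5 and (13), its norm is at most
$$C2^{-L}e^{4\Gamma\rho^2}+Ce^{-cM_0}\le Ce^{-cL}.$$
Le Cam's bound completes the proof. ∎

### B.5 Proof of Theorem 3.3

**Part (a), Stage 1 – Construction.** For a small constant $c_2$, set
$$\ell=\max\Big\{8,\Big\lceil\frac{\log n}{\log(1/q)}\Big\rceil\Big\},\qquad J=\Big\lfloor\frac{M_0}\ell\Big\rfloor,\qquad\epsilon^4=\frac{c_2kM}{n\ell^2}.$$
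The hypotheses give $J\ge cM/\ell$ and $\epsilon\le B/2$.

By the Gilbert–Varshamov bound, there are $k$ words in $\{-B,B\}^{M-M_0}$ at pairwise Euclidean distance at least $B\sqrt{M/2}$. The first part of $X$ is a uniformly chosen word. It is followed by $J$ independent blocks, which are $\ell$-sharings of $\epsilon\xi_1,\dots,\epsilon\xi_J$ for independent uniform signs $\xi_j$.

Key $i$ is word $i$ followed by zeros, and all biases vanish. The blocks have total squared norm at most $2B^2J\le B^2M/8$. At word $i$, every other expert therefore has weight at most $e^{-B\sqrt{M/8}}\le1/(4k)$.

For $\omega\in\{-1,1\}^{k\times J}$, give expert $i$ slope $A\omega_{ij}/\sqrt M$ on each coordinate of block $j$ and zero elsewhere. Give it intercept zero and variance $\nu_-$. Its mean is
$$\vartheta\sum_j\omega_{ij}\xi_j,\qquad\vartheta=A\epsilon/\sqrt M.$$

**Stage 2 – Separation.** Suppose $\omega$ and $\omega'$ differ in $n_i$ entries of row $i$. Let $V_i$ be the expected total variation distance between the two versions of expert $i$. Their means differ by $2\vartheta$ times a sum of $n_i$ independent signs. Since $\vartheta\sqrt J\le C$, the Paley–Zygmund inequality gives
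$$V_i\ge c\vartheta\sqrt{n_i}\ge c\vartheta n_i/\sqrt J.$$
The gate bound and the triangle inequality then yield
$$\mathbb E_XV(p_\omega,p_{\omega'})\ge\frac1k\sum_i\Big(\frac34V_i-\frac1{4k}\sum_{i'\ne i}V_{i'}\Big)\ge\frac{c\vartheta}{k\sqrt J}\sum_in_i.\tag{14}$$

**Stage 3 – Neighboring models.** Flip $\omega_{ij}$. We may additionally reveal the word, all blocks other than $j$, and the label $I$ of the expert that generated $Y$. Let $P_\pm$ be the law of everything now observed except $Y$, given $\xi_j=\pm1$. Let $P_\pm^i$ be its restriction to $\{I=i\}$. These measures do not depend on $\omega$.

Write $\chi(P,Q)=\int(dP-dQ)^2/(dP+dQ)$, so that $H^2\le\chi\le2H^2$. The two models agree outside $\{I=i\}$. On that event their laws are
$$\tfrac12(P_+^iF_++P_-^iF_-),\qquad\tfrac12(P_+^iF_-+P_-^iF_+),$$
where $F_\pm$ are now conditional normal laws whose means differ by $2\vartheta$. The sum and the difference of these two measures both factorize. Their $\chi$-distance is thus
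$$\tfrac12\chi(P_+^i,P_-^i)\,\chi(F_+,F_-)\le C\vartheta^2\chi(P_+^i,P_-^i).$$

We claim that
$$\sum_i\chi(P_+^i,P_-^i)=\chi(P_+,P_-)\le C(q^\ell+\epsilon^2\ell^2).$$
Block $j$ is complete with probability $q^\ell$. Otherwise, reveal all of it except one missing coordinate and apply Lemma B.4. The two possible completions are at distance $2\epsilon$. Their gate probabilities have log-ratio at most $4\epsilon$, so the label adds only $O(\epsilon)$ to the Hellinger distance. This proves the claim.

Since $q^\ell\le1/n$, the average of $H^2$ over neighboring pairs is at most
$$\frac{C\epsilon^2}{kM}\Big(\frac1n+\epsilon^2\ell^2\Big)\le\frac{C\sqrt{c_2}}n.$$
For small $c_2$, the average total variation distance between neighboring $n$-record laws is at most $1/2$. By Assouad's argument [17, Chapter 2], every estimate of a uniformly random $\omega$ then errs in at least $kJ/4$ entries on average. Apply this to the $p_\omega$ nearest to $\hat p$. Equation (14) gives
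$$\mathfrak R_n\ge c\vartheta\sqrt J\ge\frac{c\epsilon}{\sqrt\ell}\ge\frac c{\log n}\Big(\frac{kM}n\Big)^{1/4}.$$

**Part (b), Stage 1 – Construction.** Set
$$L=\lceil7\log n\rceil,\qquad g=\lfloor(24\Gamma L)^{-1/2}\rfloor,\qquad\iota=(2M_0)^{-1/2}.$$
The assumption on $M$ ensures $g\ge\frac12(24\Gamma L)^{-1/2}$.

Draw an integer $|h|\le c_*M_0$ with probability $e^{-2\Gamma h^2}/Z_0$, where $Z_0\ge c\Gamma^{-1/2}$ is the normalizing constant. Draw $X$ uniformly from $\mathcal X_h$. Give all experts the same key, variance $\nu_-$, and slope $A\iota$ on each active coordinate. Then $a^\top X=\iota h$.

For $0\le j\le L$, expert $j$ has intercept $\iota gj$ and weight $2^{1-L}\binom Lj$. The measure $G$ uses the even indices, and $G'$ uses the odd ones. The intercepts are at most $\sqrt{L/q}\le\sqrt M/2$, so both measures lie in $\mathcal G_k$.

**Stage 2 – Separation.** At the frequency $t=\pi/(\iota g)$, the two conditional characteristic functions differ in modulus by $2e^{-\nu_-t^2/2}$. For $q\le1/2$, the number $t^2$ is at most an absolute constant times $qL$. Hence, at every input,
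$$V(p_G,p_{G'})\ge e^{-\nu_-t^2/2}\ge n^{-C_0q/\varrho}.$$

**Stage 3 – Indistinguishability.** The signed measure $\upsilon=2^{1-L}\sum_j(-1)^j\binom Lj\delta_{gj}$ annihilates polynomials of degree less than $L$. Define
$$\Phi(z)=\Big(Z_0^{-1}e^{-2\Gamma(h-z)^2}Q_{h-z}(u,v)\Big)_{h\in\mathbb Z,\ (u,v)\in\mathcal O}.$$
By Lemma B.5,
$$\|\Phi(z)\|_{\ell^1}\le\frac2{Z_0}e^{3\Gamma(\operatorname{Im}z)^2}\sum_he^{-\Gamma(h-\operatorname{Re}z)^2}\le Ce^{3\Gamma|z|^2}.$$
The same lemma shows that counts outside $\mathcal O$, and entries of $\Phi(0)$ with $|h|>c_*M_0$, contribute at most $Ce^{-cM_0}$. Up to this error, shifting the index $h$ writes the difference between the laws of $(u,v,Y)$ as
$$\sum_hf(y|\iota h,\nu_-)\Big(\int\Phi\,d\upsilon\Big)_{h,u,v}.$$
Apply (13) with $\rho=gL$. The total variation distance is at most
$$C2^{-L}e^{12\Gamma g^2L^2}+Ce^{-cM_0}\le Ce^{-L/6}+Ce^{-cM_0}\le\frac1{2n}.$$
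Le Cam's bound gives $\mathfrak R_n\ge c\,n^{-C_0q/\varrho}$. ∎
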